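\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hB}{\widehat{\mathcal{B}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\hw}{\widehat{\mathbf{w}}}
\newcommand{\hz}{\widehat z}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
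\newcommand{\sR}{\mathsf{R}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\vc}{\mathrm{vec}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{The price of refitting in tensor regression model averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor regression model averaging combines CANDECOMP/PARAFAC (CP) fits of different ranks. Its weights are chosen by cross-validation and then applied to fits recomputed from the full sample. With a correct candidate and a fixed dimension, the estimator is known to be root-$n$ consistent. We determine how its worst-case loss grows with the sum $d$ of the side lengths of the tensor. We assume Gaussian errors, exact least squares fits, fixed candidate ranks that include a correct one, and a fixed number of folds with a common well-conditioned Gram matrix. A single correct fit and cross-validated rank selection have Kullback--Leibler loss $O_p(d)$, and so does model averaging for matrices. For tensors of higher order, we prove that the loss of model averaging is $O_p(d^2)$ and that this bound is sharp. It is attained for $p\times p\times3$ covariates, candidate ranks one to five, and $n$ at least a fixed power of $p$, at a rank-five coefficient that depends on $n$ and $p$. The worst-case estimation error is therefore of order $d/\sqrt n$ instead of $\sqrt{d/n}$. Omitting the refit restores the smaller order.
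\end{abstract}

\section{Introduction}\label{sec1}

Color images and brain scans are naturally stored as tensors. A regression on a $p_1\times\cdots\times p_D$ covariate has $\prod_kp_k$ coefficients, which is usually too many to estimate well. CP tensor regression \citep{zhou2013} requires the coefficient to be a sum of $r$ rank-one tensors. This leaves about $rd$ parameters, where $d=p_1+\cdots+p_D$. If $r$ is fixed and correct, least squares has error of order $\sqrt{d/n}$.

The rank is unknown in practice. \cite{bu2023} propose tensor regression model averaging (TRMA), which weights the fits of several ranks by $J$-fold cross-validation (CV). Their Theorem 2 gives root-$n$ consistency when a candidate is correct and the dimension is fixed. In their discussion they ask whether this property survives when the number of parameters grows. One would hope for the rate $\sqrt{d/n}$, since TRMA could simply put all its weight on a correct model.

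Existing theory encourages this hope. Guarantees in diverging dimension are available for averaging Poisson regressions \citep{zou2022} and for high-dimensional CV averaging \citep{wan2025}. The work closest to ours is \cite{dong2026}, who obtain convergence rates for CV averaging of nuclear-norm estimators with matrix responses of growing size. Like \cite{bu2023}, they assume that each candidate estimator stays near a quasi-true parameter, which is the same whether or not a fold is removed. In the other direction, \citet[Appendix G.4]{jain2026} give an example in which CV picks a stopping time that is suboptimal after refitting. \cite{leeb2008} show, for sparse estimators, how pointwise asymptotics can hide poor worst-case behavior. We know of no earlier result on the worst-case rate of TRMA.

We answer the question of \cite{bu2023} in the worst-case sense. Our setting is the Gaussian model with exact least squares fits, fixed candidate ranks, and a fixed number of folds that share a well-conditioned Gram matrix. The main result is negative. There is a $p\times p\times3$ problem with true rank five and candidate ranks $1,\dots,5$ in which TRMA has error at least of order $d/\sqrt n$, with probability as close to one as we wish. Rank selection by the same CV criterion is better by a factor of order $\sqrt d$. We also prove that the error is $O_p(d/\sqrt n)$ whenever a candidate is correct, with no assumption on quasi-true parameters. For matrices it is $O_p(\sqrt{d/n})$.

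In the example, the biases of two underfitted models cancel in every training set, and CV rewards this. The full sample is slightly less noisy, which makes one of the two fits jump to another solution and destroys the cancellation. The construction uses the commutation equations and the embedding argument of \cite{strassen1983}; see also \cite{koiran2020}. It also lets one rank-one term serve two purposes in a limit, a phenomenon that goes back to \cite{schonhage1981}.

Section \ref{sec2} defines the model and the estimators, and Section \ref{sec3} states the results. Section \ref{sec4} describes the example. Section \ref{sec5} discusses the scope of the results. All proofs are in the Appendix.

\section{Model setup and estimation}\label{sec2}

\subsection{Notation and preliminaries}

We write $\circ$ for the outer product, $\vc$ for vectorization and $\|\cdot\|_F$ for the Frobenius norm. The rank of a tensor is the least number of real outer products that sum to it. Tensors of rank at most $r$ need not form a closed set, so a best fit among them may not exist \citep{desilva2008}. We therefore fit over the closure $\bbT_r$ of this set. This does not change the infimum of the residual sum of squares. Every matrix unfolding of an element of $\bbT_r$ has rank at most $r$, and linear maps applied to single modes preserve membership in $\bbT_r$.

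\subsection{The CP tensor regression model}

We observe
\[
y_i=\vc(\X_i)\tp\vc(\B_0)+\epsilon_i,\qquad i=1,\dots,n,
\]
where the $\X_i\in\bbR^{p_1\times\cdots\times p_D}$ are nonrandom, $D\ge2$, and the $\epsilon_i$ are independent $N(0,\sigma^2)$. Let $\bSig=n^{-1}\sum_i\vc(\X_i)\vc(\X_i)\tp$. For tensors, $\ip{\mathcal A}{\B}=\vc(\mathcal A)\tp\bSig\,\vc(\B)$, and $\|\cdot\|$ is the associated norm. With the normalization of \cite{bu2023}, the Kullback--Leibler (KL) loss of an estimator $\hB$ is
\[
\KL(\hB)=\|\hB-\B_0\|^2/\tau^2,\qquad \tau=\sigma/\sqrt n .
\]

\subsection{Model averaging estimation}

The candidate ranks are $r_1<\cdots<r_S$. The sample is divided into $J\ge2$ folds of equal size. Let $\hB_{(s)}$ be a global least squares fit over $\bbT_{r_s}$, and let $\hB^{[-j]}_{(s)}$ be such a fit without fold $j$. Ties may be broken in any measurable way. For $\w$ in the unit simplex $\mathcal W\subset\bbR^S$, put $\hB(\w)=\sum_sw_s\hB_{(s)}$ and $\hB^{[-j]}(\w)=\sum_sw_s\hB_{(s)}^{[-j]}$. The TRMA estimator is $\hB(\hw)$, where $\hw$ minimizes
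\[
\mathrm{CV}_J(\w)=\sum_{j=1}^J\ \sum_{i\in\text{fold }j}\big[y_i-\vc(\X_i)\tp\vc\{\hB^{[-j]}(\w)\}\big]^2
\]
over $\mathcal W$. We abbreviate $\KL\{\hB(\w)\}$ to $\KL(\w)$.

We compare TRMA with two other estimators. CV selection uses $\hB_{(\widehat s)}$, where $\widehat s$ minimizes $\mathrm{CV}_J$ over the vertices of $\mathcal W$. Averaging without refitting uses $\overline\B=J^{-1}\sum_j\hB^{[-j]}(\hw)$, in the spirit of aggregated hold-out \citep{maillard2021}.

\section{Asymptotic theory}\label{sec3}

\subsection{An upper bound in diverging dimension}

\begin{condition}\label{c1}
In every fold, the average of $\vc(\X_i)\vc(\X_i)\tp$ equals $\bSig$.
\end{condition}

\begin{condition}\label{c2}
The eigenvalues of $\bSig$ lie in $[c_{\min},c_{\max}]$, where $0<c_{\min}\le c_{\max}<\infty$.
\end{condition}

\begin{remark}
Condition \ref{c2} is Condition 4 of \cite{bu2023}. Condition \ref{c1} ensures that a training set differs from the full sample only in its noise level. Designs satisfying it exist for every positive definite $\bSig$ once $n/J\ge\prod_kp_k$.
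\end{remark}

\begin{condition}\label{c3}
The largest candidate is correct, that is, $\B_0\in\bbT_{r_S}$.
\end{condition}

In the upper bounds below, $\eta\in(0,1)$ is arbitrary. The constant $C_\eta$ depends only on $\eta$, $D$, $J$, the candidate ranks, $c_{\min}$ and $c_{\max}$. We begin with benchmarks, which follow from standard arguments.

\begin{proposition}\label{prop}
Under Conditions \ref{c1}--\ref{c3}, with probability at least $1-\eta$, each of $\KL(\hB_{(S)})$, $\KL(\hB_{(\widehat s)})$ and $\KL(\overline\B)$ is at most $C_\eta d$.
\end{proposition}

No estimator has worst-case loss of smaller order, because $\bbT_1$ contains a linear subspace of dimension $\max_kp_k\ge d/D$. For TRMA we obtain a larger bound.

\begin{theorem}\label{thm1}
Under Conditions \ref{c1}--\ref{c3},
\[
\Pr\{\KL(\hw)\le C_\eta d^2\}\ge1-\eta .
\]
\end{theorem}

For fixed $d$, Theorem \ref{thm1} gives root-$n$ consistency uniformly over $\B_0\in\bbT_{r_S}$. It does not require best approximations to be unique or CP factors to be consistent.

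\subsection{A matching lower bound}

\begin{theorem}\label{thm2}
There are an absolute constant $C_0$ and Gram matrices $\bSig_p$ for $p\times p\times3$ covariates, each the direct sum of one fixed positive definite $18\times18$ matrix and an identity matrix, with the following property. Let the candidate ranks be $1,2,3,4,5$, and fix $J\ge2$ and $\eta\in(0,1)$. Then there are $c>0$ and $p_0$ such that, for all $p\ge p_0$, all $n\ge p^{C_0}$ and every design satisfying Condition \ref{c1} with $\bSig=\bSig_p$, some $\B_0$ of rank five with $\|\B_0\|_F=\sigma$ gives
\[
\Pr\big\{\KL(\hw)\ge cp^2\ \text{ and }\ \widehat w_4\ge0.007\big\}\ge1-\eta .
\]
\end{theorem}

Here $d=2p+3$, and Conditions \ref{c1}--\ref{c3} hold with absolute constants. Thus the order $d^2$ in Theorem \ref{thm1} cannot be reduced, however slowly the dimension grows with $n$. By Proposition \ref{prop}, the ratio $\KL(\hw)/\inf_\w\KL(\w)$ in the example is at least of order $d$, and so is the ratio to the loss of CV selection. The estimator $\overline\B$ uses the same weights as TRMA and has loss $O_p(d)$, so the extra factor is caused by refitting.

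\begin{remark}
The coefficient $\B_0$ depends on $n$ and $p$, and the singular values of its unfoldings have very different sizes. Theorem \ref{thm2} does not contradict Theorems 2 and 3 of \cite{bu2023}, which hold the coefficient and the dimension fixed. It limits what a uniform extension of those results can say.
\end{remark}

\subsection{Matrix covariates}

\begin{theorem}\label{thm3}
If $D=2$ and Conditions \ref{c1}--\ref{c3} hold, then
\[
\Pr\{\KL(\hw)\le C_\eta d\}\ge1-\eta .
\]
\end{theorem}

No gap between singular values is assumed. The proof shows that, above the noise level, the biases of matrix fits can cancel only by a bounded factor. Order three is therefore the first order at which TRMA can lose the optimal rate.

\section{The example}\label{sec4}

\subsection{The design and the coefficient}

Index the rows and columns of a $p\times p\times3$ tensor by $0,\dots,p-1$ and its slices by $0,1,2$. We specify a tensor by listing its slices, and pad smaller arrays with zeros. In the example, tensors may be denoted by lowercase letters. With $\bE_{ij}$ the matrix units, define
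\begin{gather*}
\T=(\bI_3,\ 2\bE_{01}+\bE_{10},\ 2\bE_{02}+\bE_{20}),\qquad
a=(0,\ \bE_{11}-\bE_{22},\ -\bE_{12}-\bE_{21}),\\
\rho=(0,\ \bE_{21}+\bE_{22},\ 0),\qquad e=(0,\ \bE_{33},\ 0),\\
f=-a+\rho,\qquad g=a+e/3,\qquad b=(a+2f)/3 .
\end{gather*}
All of these except $\T$ are supported on the 18 coordinates $\sF=\{1,2,3\}^2\times\{1,2\}$. For $z\in\bbR^\sF$, let $\ell(z)=z_{111}-z_{121}+z_{112}-3z_{122}$, so that $\ell(a)=4$ and $\ell(f)=-4$. Introduce affine coordinates by
\[
\alpha=\{4-\ell(z)\}/8,\qquad \beta=z_{331},\qquad z=a+\alpha(f-a)+\beta e+z^\perp .
\]
The matrix $\bSig_p$ is the direct sum of the identity outside $\sF$ and the block on $\sF$ determined by
\begin{equation}\label{metric}
\|z-z'\|^2=9\{(\alpha-\alpha')^2+3(\alpha-\alpha')(\beta-\beta')+3(\beta-\beta')^2\}+\Lambda\|z^\perp-z'^\perp\|_F^2 .
\end{equation}
The absolute constant $\Lambda$ is fixed in Lemma \ref{growth}.

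For large $M$, put $L=M^\kappa$, where the absolute constant $\kappa\ge2$ is fixed in Lemma \ref{inner}. Let $\fD$ multiply row $0$ by $M$, column $0$ by $M$ and slice $0$ by $L$. This map preserves each $\bbT_r$ and fixes tensors supported on $\sF$. With $\cH=\fD\T$, $\nu=J/(J-1)$ and a small $\eps>0$, the coefficient is
\begin{equation}\label{B0}
\B_0=\delta(\cH+b_\eps),\qquad \delta=\frac{\tau\sqrt p}{\eps},\qquad b_\eps=b-\frac{(1+\nu)\eps^2}{9}(f-a).
\end{equation}

\subsection{Why refitting fails}

This subsection is an informal guide to the proof. Write a fit as $\delta(\cH+z)$. Table \ref{tab} lists the values of $z$ near which the relevant fits lie. Its last column is the leading-order reduction in squared error obtained by fitting noise, in units of the noise variance per coordinate.

\begin{table}[h]
\centering
\caption{The competing solutions.}\label{tab}
\begin{tabular}{ccccc}
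\hline
$z$ & $(\alpha,\beta)$ & Candidate rank & $\|z-b\|$ & Noise absorbed\\ \hline
$a$ & $(0,0)$ & 3 & 2 & $6p$\\
$f$ & $(1,0)$ & 4 & 1 & $10p$\\
$g$ & $(0,1/3)$ & 4 & 1 & $8p$\\
$b$ & $(2/3,0)$ & 5 & 0 & at least $14p$\\ \hline
\end{tabular}
\end{table}

The rank-four model has two solutions, $f$ and $g$. The first occupies only three rows and columns, and this lets it also fit the leading singular pair of the noise in slice $0$. The shift from $b$ to $b_\eps$ favors $g$ by $(1+\nu)p\tau^2$. Noise favors $f$ by $2p\tau^2$ in the full sample and by $2\nu p\tau^2$ in a training set. Since $2<1+\nu<2\nu$, every training set chooses $f$, while the full sample chooses $g$.

Because $b=(a+2f)/3$, CV finds a combination of ranks three and four that is nearly unbiased and less noisy than rank five. Refitting replaces $f$ by $g$, which creates an error of order $\delta$. Random fluctuations in the comparison of $f$ with $g$ have size $\delta\tau$. They stay below the margin $p\tau^2$ until $\delta$ reaches order $p\tau$.

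\section{Discussion}\label{sec5}

Under Conditions \ref{c1}--\ref{c3}, with fixed ranks and folds, the worst-case KL loss of TRMA has order $d$ for matrices and order $d^2$ for third-order tensors. A theory that gives TRMA the rate $\sqrt{d/n}$ therefore needs further assumptions, even when the true rank is a candidate. Reporting $\overline\B$ avoids the problem and requires no additional fit.

Several questions remain. The example uses a fixed block of correlated covariates, and we do not know whether the order $d^2$ is attained when $\bSig$ is the identity. We have not optimized $C_0$. Our results concern global least squares fits, which a block relaxation algorithm need not find. Finally, we have not treated unequal fold designs, a growing number of folds, or other exponential families.

\appendix
\section*{Appendix}
\setcounter{section}{1}

Constants $c,C$ may change from line to line. They never depend on $n$, the side lengths, $\B_0$, $\eps$ or $M$.

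\subsection{Preliminaries and proof of Proposition \ref{prop}}

Write the unrestricted least squares estimator from fold $j$ as $\B_0+Z^{(j)}$. The $Z^{(j)}/(\sqrt J\tau)$ are independent standard Gaussian vectors for $\ip\cdot\cdot$. Put
\[
Z=\frac1J\sum_jZ^{(j)},\qquad Z_j=\frac1{J-1}\sum_{i\ne j}Z^{(i)},\qquad V_j=Z_j-Z .
\]
Then $Z/\tau$ and $Z_j/(\sqrt\nu\tau)$ are standard Gaussian, $\sum_jV_j=0$, and $V=(V_1,\dots,V_J)$ is independent of $Z$. By Condition \ref{c1}, the errors
\[
U_s=\hB_{(s)}-\B_0,\qquad U_{j,s}=\hB_{(s)}^{[-j]}-\B_0
\]
are nearest points of $\bbT_{r_s}-\B_0$ to $Z$ and $Z_j$, respectively. Let $U(\w)$ and $U_j(\w)$ be their weighted averages. Let $\varrho_s$ be the distance from $\B_0$ to $\bbT_{r_s}$, put $R=r_S+\sum_sr_s$, and define
\[
Q(\w)^2=\frac1J\sum_j\|U_j(\w)\|^2,\qquad
\Delta=\max_j\ \max_{A\in\bbT_R,\ \|A\|\le1}|\ip{Z_j}{A}| .
\]
For $A\in\bbT_R$ we have $|\ip ZA|\le\Delta\|A\|$ and $|\ip{V_j}A|\le2\Delta\|A\|$.

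\begin{lemma}\label{basic}
Under Conditions \ref{c1}--\ref{c3}, the following hold.
\begin{enumerate}
\item[(i)] $\Pr(\Delta>C\tau\sqrt{d+x})\le \exp(-x)$ for $x\ge0$.
\item[(ii)] $\|U_s\|$ and $\|U_{j,s}\|$ lie in $[\varrho_s,\varrho_s+2\Delta]$.
\item[(iii)] There is $\zeta\ge0$ with $\mathbb E\zeta^2\le SJ\tau^2$ such that
\[
Q(\hw)\le\min_\w Q(\w)+\zeta\le2\Delta+\zeta,\qquad \varrho_{\widehat s}\le2\Delta+2\zeta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choosing an orthonormal basis in each mode expresses any $A\in\bbT_R$ through at most $R^D$ Frobenius-orthonormal rank-one tensors. It thus suffices to bound $\ip{Z_j}{\bu_1\circ\cdots\circ\bu_D}$ over unit vectors. The supremum is at most twice the maximum over a product of $1/(2D)$-nets, which has at most $(1+4D)^d$ points. Each variable is Gaussian with variance at most $2c_{\max}\tau^2$, and a union bound applies.

(ii) Let $U$ be either error. Comparison with a point of $\bbT_{r_s}-\B_0$ of norm $\varrho_s$ gives $\|U\|^2-2\Delta\|U\|\le\varrho_s^2+2\Delta\varrho_s$. This is the upper bound. The lower bound holds by definition.

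(iii) Give $J$-tuples of tensors the root mean square norm. Up to an increasing affine transformation, $\mathrm{CV}_J(\w)$ is the squared distance from $(U_j(\w))_j$ to $(Z^{(j)})_j$. Minimizers are unchanged if $Z^{(j)}$ is replaced by its projection on the span of $U_{j,1},\dots,U_{j,S}$. Let $\zeta$ be the norm of the projected tuple. The span is independent of $Z^{(j)}$, so $\mathbb E\zeta^2\le SJ\tau^2$. Projection on the convex set $\{(U_j(\w))_j:\w\in\mathcal W\}$ is nonexpansive, and the projection of zero has norm $\min Q$. This proves the first inequality. The $S$th vertex has $Q\le2\Delta$ by (ii). By the triangle inequality, the selected vertex has $Q\le2\Delta+2\zeta$, and this also bounds $\varrho_{\widehat s}$.
\end{proof}

We obtain $\|U_S\|\le2\Delta$, $\|U_{\widehat s}\|\le4\Delta+2\zeta$ and $\|\overline\B-\B_0\|\le Q(\hw)\le2\Delta+\zeta$. Proposition \ref{prop} follows from part (i) and Markov's inequality. \qed

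\subsection{Proof of Theorem \ref{thm1}}

For a unit tensor $u$, let $\psi(t)=\Pr(\max_i\ip u{V_i}\le t\tau)$. This depends only on $t$ and $J$. It tends to zero as $t\downarrow0$, because the $\ip u{V_i}$ sum to zero and almost surely do not all vanish.

\begin{lemma}\label{refit}
Let $\Pi$ be a measurable nearest-point map onto a nonempty closed set, and let $t>0$. With probability at least $1-\psi(t)$,
\[
\max_j\|\Pi(Z_j)-\Pi(Z)\|\le\frac1{t\tau}\sum_i\ip{\Pi(Z_i)}{V_i}.
\]
\end{lemma}

\begin{proof}
Let $G(z)$ be the maximum of $\ip zx-\|x\|^2/2$ over $x$ in the set. This classical function is convex and has subgradient $\Pi(z)$ at $z$. Condition on $Z$ and put
\[
H(v)=G(Z+v)-G(Z)-\ip{\Pi(Z)}v .
\]
Then $H$ is convex, $H\ge0=H(0)$, and $h_j=\Pi(Z_j)-\Pi(Z)$ is a subgradient at $V_j$. Hence $0\le H(V_j)\le\ip{h_j}{V_j}$. Set
\[
\Gamma=\sum_i\ip{h_i}{V_i}=\sum_i\ip{\Pi(Z_i)}{V_i},\qquad m(V)=\max_iH(V_i).
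\]
Let $V'$ be an independent copy of $V$. If $m(V')\le m(V)$, then for all $i,j$,
\[
\ip{h_j}{V_i'}\le H(V'_i)-H(V_j)+\ip{h_j}{V_j}\le m(V)-H(V_j)+\ip{h_j}{V_j}\le\Gamma .
\]
Suppose that $\|h_j\|>\Gamma/(t\tau)$ for some $j$. Taking $u=h_j/\|h_j\|$ then shows that $\Pr\{m(V')\le m(V)\mid V\}\le\psi(t)$. The left side is the distribution function of $m(V)$ evaluated at $m(V)$. Such a variable is at most $\psi(t)$ with probability at most $\psi(t)$.
\end{proof}

Since $G$ is differentiable almost everywhere, the nearest points are almost surely unique and the tie-breaking rule is immaterial. Choose $t$ with $S\psi(t)\le\eta/2$, and apply the lemma to each $\bbT_{r_s}-\B_0$. Multiply the $s$th inequality by $w_s$ and sum. With probability at least $1-\eta/2$, simultaneously for all $\w\in\mathcal W$ and all $j$,
\[
\|U(\w)-U_j(\w)\|\le\frac1{t\tau}\sum_i\ip{U_i(\w)}{V_i}\le\frac{2J\Delta}{t\tau}Q(\w),
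\]
because $U_i(\w)\in\bbT_R$. Therefore
\[
\|U(\hw)\|\le\Big(1+\frac{2J\Delta}{t\tau}\Big)(2\Delta+\zeta).
\]
By Lemma \ref{basic}, the right side is at most $C_\eta\tau d$ with probability at least $1-\eta/2$. \qed

\subsection{Geometry of the example}

Let $\bv_1=(2,0)$, $\bv_2=(-1,\sqrt3)$ and $\bv_3=(-1,-\sqrt3)$, and let $\mathbf e_i$ denote the coordinate vectors. For $h\ne0$, direct expansion gives
\[
\T+ha=\frac1{3h^2}\sum_{i=1}^3(1,h\bv_i/2)\circ(1,h\bv_i)\circ(1,h\bv_i)+(1-h^{-2})\,\mathbf e_0\circ\mathbf e_0\circ\mathbf e_0 .
\]
Thus $\T\pm a$ have rank at most three. Since $\rho$ and $e$ have rank one, $\T+f$ and $\T+g$ have rank at most four. For $\alpha\ne1/2$, the tensor $\T+a+\alpha(f-a)=\T+(1-2\alpha)a+\alpha\rho$ has rank at most five.

Let $\bbS_r=\{z\in\bbR^\sF:\T+z\in\bbT_r\}$. Let $\bA_k$ be the leading $3\times3$ block of slice $k$ of $\T+z$, and put $\bK(z)=\bA_1\bA_2-\bA_2\bA_1$. The theorem of \citet[Theorem 4.1]{strassen1983} states that $(\bI_m,\bA_1,\bA_2)\in\bbT_r$ implies $\mathrm{rank}(\bA_1\bA_2-\bA_2\bA_1)\le2(r-m)$. Hence $\bK=0$ on $\bbS_3$ and $\det\bK=0$ on $\bbS_4$.

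When $z^\perp=0$, put $h=1-2\alpha$ and $m=8\alpha(1-\alpha)$. Then
\begin{equation}\label{Kline}
\bK=\begin{pmatrix}0&-2\alpha&-2\alpha\\0&h\alpha&m+h\alpha\\ \alpha&-m-h\alpha&-h\alpha\end{pmatrix},\qquad
\det\bK=-16\alpha^3(1-\alpha).
\end{equation}
In particular, $\B_0$ in \eqref{B0} has rank exactly five for small $\eps$.

\begin{lemma}\label{growth}
There are absolute constants $\Lambda$ and $c\in(0,1)$ such that
\begin{align*}
\|z-b\|^2&\ge4+c\|z-a\|^2&&(z\in\bbS_3),\\
\|z-b\|^2&\ge1+c\min(\|z-f\|^2,\|z-g\|^2)&&(z\in\bbS_4).
\end{align*}
\end{lemma}

\begin{proof}
\emph{Further equations.} Let $\bS_k$ be the $4\times4$ slices of $\T+z$, and put $\bS=\bS_0+\lambda\bS_1$. The coefficient of $\lambda$ in $\det\bS$ is $\beta$, so $\beta=0$ on $\bbS_3$. On $\bbS_4$,
\[
\bS_1\adj(\bS)\bS_2=\bS_2\adj(\bS)\bS_1 .
\]
Indeed, this holds for slices $\bA\bD_k\bB\tp$ with generic square $\bA,\bB$ and generic diagonal $\bD_k$, and extends by continuity. Let $\mathbf c_k$ and $\mathbf r_k$ consist of the first three entries of the last column and last row of $\bS_k$. These are coordinates of $z^\perp$. We have
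\[
\adj(\bS)=\bE_{33}+\lambda\begin{pmatrix}\beta\bI_3&-\mathbf c_1\\-\mathbf r_1\tp&\mathrm{tr}\,\bA_1\end{pmatrix}+O(\lambda^2).
\]
Compare the coefficients of $\lambda$ in the leading $3\times3$ block of the identity. This expresses $\beta\bK$ as a sum of products, each containing one $\mathbf c_k$ and one $\mathbf r_l$. On bounded subsets of $\bbS_4$, therefore,
\begin{equation}\label{betaK}
|\beta|\,\|\bK\|_F\le C\|z^\perp\|_F^2 .
\end{equation}

\emph{Local growth.} In this step, neighborhoods and constants do not depend on $\Lambda$. Five entries of $\bK$ are
\begin{gather*}
K_{01}=2(z_{112}-z_{211}),\qquad K_{02}=2(z_{122}-z_{221}),\qquad K_{10}=z_{121}-z_{112},\\
K_{11}=z_{121}z_{212}-z_{122}z_{211},\qquad K_{12}=2+(z_{111}-z_{221})z_{122}+z_{121}(z_{222}-z_{112}).
\end{gather*}
The differential of $K_{12}+K_{02}/2+K_{10}$ at $a$ is $-\ell$. Since $\bK$ does not depend on $\beta$,
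\begin{equation}\label{alpha}
8\alpha=K_{12}+K_{02}/2+K_{10}+O(\alpha^2+\|z^\perp\|_F^2).
\end{equation}
Near $a$ in $\bbS_3$, this gives $\alpha=O(\|z^\perp\|_F^2)$. The same holds near $g$ in $\bbS_4$, by \eqref{betaK} and \eqref{alpha}.

The matrix $\bK(f)$ has rank two, with left and right null vectors $(1,-2,0)$ and $(0,1,-1)$. The differential of $\det\bK$ at $f$ is thus a nonzero multiple of that of $K_{01}-K_{02}-2K_{11}+2K_{12}$, which equals $2\ell$. Near $f$ in $\bbS_4$ it follows that $\alpha-1=O(\|z-f\|_F^2)$. Together with \eqref{betaK}, this makes both $\alpha-1$ and $\beta$ of order $O(\|z^\perp\|_F^2)$.

By \eqref{metric}, the inner product $\ip{z-z_*}{z_*-b}$ equals
\[
-6\alpha-9\beta,\qquad 3(\alpha-1)+9\beta/2,\qquad -3\alpha/2
\]
for $z_*=a,f,g$, respectively. On the relevant set near $z_*$, its absolute value is therefore at most $C\|z^\perp\|_F^2\le(C/\Lambda)\|z-z_*\|^2$. For large $\Lambda$ we conclude that, on fixed open neighborhoods,
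\[
\|z-b\|^2\ge\|z_*-b\|^2+\|z-z_*\|^2/2 .
\]

\emph{Global growth.} By \eqref{Kline} and \eqref{betaK}, the plane $z^\perp=0$ meets $\bbS_3$ only at $a$. It meets $\bbS_4$ only at $f$ and along the line $\alpha=0$, where $\|z-b\|^2=1+27(\beta-1/3)^2$. As $\Lambda\to\infty$, points of $\bbS_4$ with $\|z-b\|\le1$ stay bounded and have $z^\perp\to0$. Their only possible limits are $f$ and $g$. Likewise, points of $\bbS_3$ with $\|z-b\|\le2$ converge to $a$.

Fix $\Lambda$ so large that all these points lie in the above neighborhoods. On the closed remainder of $\bbS_4$, the ratio of $\|z-b\|^2-1$ to $\min(\|z-f\|^2,\|z-g\|^2)$ is continuous and positive, and tends to one at infinity. It is thus bounded away from zero. The argument for $\bbS_3$ is the same.
\end{proof}

We now return to the full format. Put $I=\{0,1,2\}$ and $O=\{4,\dots,p-1\}$. Partition the coordinates into
\[
\sC=\{0,1,2,3\}^2\times\{0,1,2\},\qquad \sE=\{(I\times O)\cup(O\times I)\}\times\{0\},
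\]
and the remainder $\sR$. Let $\sG\subset\sR$ consist of $(i,3,1)$ and $(3,i,1)$ for $i\in O$. A subscript denotes restriction to a set of coordinates. Let
\[
\bbS_r^M=\{z\in\bbR^{p\times p\times3}:\cH+z\in\bbT_r\}.
\]
For unit vectors $\bu,\bv\in\bbR^O$, let $W(\bu,\bv)$ be the space of tensors supported on $\sR$ whose fibers $(z_{ijk})_{i\in O}$ are multiples of $\bu$ and whose fibers $(z_{ijk})_{j\in O}$ are multiples of $\bv$. Its dimension is $3+9+9=21$, according as both indices, only the row, or only the column lie in $O$.

\begin{lemma}\label{outer}
There is an absolute $\theta\in(0,1]$ such that the following hold for large $M$, $r\in\{3,4\}$ and $z\in\bbS_r^M$ with $\|z-b\|\le3$.
\begin{enumerate}
\item[(i)] The distance from $z_\sF$ to $\bbS_r$ is at most $CM^{-\theta}$.
\item[(ii)] If $r=3$, then $\|z_\sR\|\le C/M$. If $r=4$, then $z_\sR$ is within $C/M$ of some $W(\bu,\bv)$.
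\item[(iii)] If $r=4$ and $z_{331}\ge1/6$, then $\|z_{\sR\setminus\sG}\|\le C(\|z-g\|^2+1/M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The restriction of $\fD^{-1}(\cH+z)$ to $\sC$ lies in $\bbT_r$ and equals $\T+z_\sF+O(1/M)$. The {\L}ojasiewicz inequality \citep[Corollary 2.6.7]{bochnak1998} states that, if $\phi_1,\phi_2$ are continuous semialgebraic functions on a compact semialgebraic set and $\phi_2$ vanishes wherever $\phi_1$ does, then $|\phi_2|\le C|\phi_1|^\theta$ for some $\theta\in(0,1]$. Apply it, in the fixed format $4\times4\times3$, to $\phi_1=\mathrm{dist}(\T+z_\sF,\bbT_r)$ and $\phi_2=\mathrm{dist}(z_\sF,\bbS_r)$. This gives (i).

Unfold $\cH+z$ with rows $i$ and columns $(j,k)$. The block with rows $I$ and columns $I\times\{0\}$ is $L\,\mathrm{diag}(M^2,1,1)+O(1)$. The rest of those rows has norm $O(M)$, and the rest of those columns has norm $O(1)$. The Schur complement of this block has rank at most $r-3$. It differs by $O(M/L)=O(1/M)$ from the submatrix of $z$ with $i\ge3$ and $(j,k)\notin I\times\{0\}$. The same holds with the first two modes exchanged. Every coordinate of $\sR$ occurs in one of these two submatrices, which proves (ii) for $r=3$.

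For $r=4$, each of the two fiber conditions defining $W(\bu,\bv)$ holds up to $O(1/M)$, for suitable $\bu$ and $\bv$. The orthogonal projections that impose these conditions commute, so (ii) follows. Finally, a rank-one matrix with nonzero pivot satisfies $N_{i,(j,k)}=N_{i,(3,1)}N_{3,(j,k)}/N_{3,(3,1)}$. For $i\in O$ and $(j,k)\ne(3,1)$, the two vectors in the numerator are within $C/M$ of subvectors of $z-g$. Applying this to both unfoldings gives (iii).
\end{proof}

\begin{lemma}\label{inner}
There is an absolute $\kappa\ge2$ with the following property for large $M$. Let $(z_*,r)$ be $(a,3)$, $(f,4)$ or $(b,5)$. Let $q$ be supported on $\sE\cup(O\times O\times\{0\})$, with $\|q\|\le1$ and with $O\times O$ block of rank at most $r-3$. Then $z_*+q$ is within $C/M$ of $\bbS_r^M$.
\end{lemma}

\begin{proof}
Write the slices of $\T+z_*$ as $\bA\bD_k\bB\tp$, where $\bA,\bB$ are $3\times r$ and the $\bD_k$ are diagonal. For small $t>0$, the matrix $\bD=\bD_0+t\bI_r$ is invertible. Put $\bA_t=(\bA\bD\bB\tp)^{-1}\bA=\bA+O(t)$, so that $\bA_t\bD\bB\tp=\bI_3$.

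Work over the field of rational functions of $t$. Choose an $(r-3)\times r$ matrix $\bB_+$ such that the columns of $\bD\bB_+\tp$ form a basis of the kernel of $\bA_t$. Then $(\bD\bB\tp,\bD\bB_+\tp)$ is invertible, and the first three rows of its inverse are $\bA_t$. Call the other rows $\bA_+$. Thus
\[
\begin{pmatrix}\bA_t\\ \bA_+\end{pmatrix}\bD\begin{pmatrix}\bB\\ \bB_+\end{pmatrix}^{\mathrm T}=\bI_r,\qquad \bA_+,\bB_+=O(t^{-N})
\]
for some integer $N\ge0$, which we take common to the three cases. Set $t=M^{-3}$ and $\kappa=6N+6$.

Slice $0$ of $\fD^{-1}q$ has blocks $\bW_{OI}$, $\bW_{IO}$ and $\mathbf U\mathbf V\tp$. The first two have norm at most $1/L$. The matrices $\mathbf U,\mathbf V$ can be chosen with $r-3$ columns and norm $O(L^{-1/2})$. Extend $\bA_t$ and $\bB$ to $p$ rows by taking row $3$ to be zero and the rows in $O$ to be
\[
\bW_{OI}\bA_t+\mathbf U\bA_+\qquad\text{and}\qquad\bW_{IO}\tp\bB+\mathbf V\bB_+ .
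\]
With $\bD,\bD_1,\bD_2$, these factor matrices define a tensor of rank at most $r$. It differs from $\T+z_*+\fD^{-1}q$ in slice $0$ only by $\bW_{OI}\bW_{IO}$, in the $O\times O$ block. In the other slices the difference is $O(t+L^{-1/2}t^{-N})=O(M^{-3})$. Applying $\fD$ multiplies the first error by $L$ and the second by at most $M^2$. Both become $O(1/M)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

Consider any sequence of problems \eqref{B0} in which
\begin{equation}\label{regime}
p\to\infty,\qquad\eps\to0,\qquad p\eps^2\to\infty,\qquad M\ge p^{2/\theta}.
\end{equation}
We first prove that
\begin{equation}\label{goal}
\Pr\{\KL(\hw)\ge10^{-4}p/\eps^2,\ \widehat w_4\ge0.007\}\to1 .
\end{equation}

\emph{Step 1: the noise.} For the full sample put $(\xi,\omega)=(Z/\delta,\eps)$. For training set $j$ put $(\xi,\omega)=(Z_j/\delta,\sqrt\nu\eps)$. In either case $\sqrt p\,\xi/\omega$ is standard Gaussian. The rank-$r$ fit is $\delta(\cH+\hz_r)$, where $\hz_r$ minimizes
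\[
\Phi(z)=\|z-b_\eps\|^2-2\ip\xi{z-b_\eps}
\]
over $\bbS_r^M$. With probability tending to one, the following hold for all $J+1$ choices of $\xi$, with deterministic bounds in the $O$ and $o$ terms.
\begin{enumerate}
\item[(N1)] $\Delta/\delta=O(\eps)$, $\zeta/\delta=o(\eps)$, $\|\xi_\sC\|=o(\eps^2)$ and $\|\xi\|\le\sqrt p$.
\item[(N2)] $\|\xi_\sE\|^2=\{6+o(1)\}\omega^2$ and $\|\xi_\sG\|^2=\{2+o(1)\}\omega^2$. The $12\times(p-4)$ matrix of entries with row at most $3$ and column in $O$ has operator norm $\{1+o(1)\}\omega$.
\item[(N3)] The $O\times O$ block of slice $0$ has two singular values of at least $\{2-o(1)\}\omega$.
\item[(N4)] $\ip\xi q\le\{2+o(1)\}\omega\|q\|$ for all unit $\bu,\bv$ and all $q\in W(\bu,\bv)$.
\end{enumerate}
Facts (N1) and (N2) follow from Lemma \ref{basic}, the law of large numbers and $\eps/\sqrt p=o(\eps^2)$. Fact (N3) follows from the quarter-circle law for singular values \citep{marchenko1967}.

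For (N4), write a unit element of $W(\bu,\bv)$ as $q(\bu,\bv,\pi)$, where $\pi\in\bbR^{21}$ is its unit coefficient vector. Let $|\cdot|$ be the Euclidean norm. The inequality $\|\bu\bv\tp-\bu'(\bv')\tp\|_F^2\le|\bu-\bu'|^2+|\bv-\bv'|^2$ gives, for $x>0$,
\[
\|q-q'\|^2\le(1+x)(|\bu-\bu'|^2+|\bv-\bv'|^2)+(1+1/x)|\pi-\pi'|^2 .
\]
By the Sudakov--Fernique inequality, larger increments give a larger expected supremum \citep[Section 7.2]{vershynin2018}. Hence
\[
\mathbb E\sup\ip\xi q\le\omega p^{-1/2}\big\{2\sqrt{(1+x)p}+\sqrt{21(1+1/x)}\big\}.
\]
Taking $x=p^{-1/2}$ and using Gaussian concentration proves (N4). Steps 2--5 are deterministic on the event (N1)--(N4).

\emph{Step 2: ranks three and four.} Define
\[
k_a=6,\quad k_f=10,\quad k_g=8,\quad k_b=14,\qquad m(z_*)=\|z_*-b_\eps\|^2-k_{z_*}\omega^2 .
\]
For $(z_*,r)=(a,3),(f,4),(g,4),(b,5)$ we claim that
\begin{equation}\label{trial}
\Phi(\hz_r)\le m(z_*)+o(\eps^2).
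\end{equation}
For $a$, $f$ and $b$, use Lemma \ref{inner}, with $q$ equal to $\xi_\sE$ plus the best rank-$(r-3)$ approximation of the block in (N3). The approximation error changes $\Phi$ by $O(\sqrt p/M)=o(\eps^2)$. For $g$, add the rank-one tensor
\[
\tfrac13(\mathbf e_3+3\xi_{O31})\circ(\mathbf e_3+3\xi_{3O1})\circ\mathbf e_1
\]
to the trial point for $a$. Up to $O(1/M)$, the result is $g+\xi_\sE+\xi_\sG$ plus a rank-one tensor on $O\times O\times\{1\}$ of norm $O(\eps^2)$. The last tensor changes $\Phi$ by $O(\eps^3)$, by (N1). This proves \eqref{trial}.

Now let $z=\hz_r$ with $r\in\{3,4\}$. Since $a\in\bbS_3^M$, Lemma \ref{basic}(ii) gives $\|z-b\|\le3$. Let $z_*=a$ if $r=3$, and let $z_*$ be the nearer of $f,g$ to $z$ if $r=4$. Lemmas \ref{growth} and \ref{outer}(i) give
\[
\|z_\sC-b\|^2-\|z_*-b\|^2\ge c\|z_\sC-z_*\|^2-Cp^{-2}.
\]
Replacing $b$ by $b_\eps$ changes the left side by $O(\eps^2\|z_\sC-z_*\|)$. With $z_\circ=z_\sE+z_\sR$, we obtain
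\[
\Phi(z)\ge\|z_*-b_\eps\|^2+\tfrac c2\|z_\sC-z_*\|^2+\|z_\circ\|^2-2\ip\xi{z_\circ}-o(\eps^2).
\]
Lemma \ref{outer}(ii), (N2), (N4) and the Cauchy--Schwarz inequality yield
\begin{equation}\label{width}
\ip\xi{z_\circ}\le\{\sqrt k+o(1)\}\omega\|z_\circ\|+o(\eps^2),
\end{equation}
with $k=6$ for $r=3$ and $k=10$ for $r=4$. Whenever \eqref{width} holds,
\begin{equation}\label{lower}
\Phi(z)\ge\|z_*-b_\eps\|^2-k\omega^2+\tfrac c2\|z_\sC-z_*\|^2+\big[\|z_\circ\|-\{\sqrt k+o(1)\}\omega\big]^2-o(\eps^2).
\end{equation}

If $z_*=g$, then \eqref{trial} and \eqref{lower} first give $\|z-g\|=O(\eps)$. By Lemma \ref{outer}(iii), $\|z_{\sR\setminus\sG}\|=O(\eps^2)$. Deleting the coordinates in $\sG$ preserves $W(\bu,\bv)$, so (N4) gives $\ip\xi{z_{\sR\setminus\sG}}=o(\eps^2)$. By (N2), \eqref{width} then holds with $k=8$. Thus \eqref{lower} holds with $k=k_{z_*}$ in every case.

From \eqref{metric}, $\ip{f-g}{f-a}=9/2$. Therefore
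\[
m(f)-m(g)=(1+\nu)\eps^2-2\omega^2 .
\]
This is $(\nu-1)\eps^2$ for the full sample and $-(\nu-1)\eps^2$ for a training set. Comparing \eqref{trial} with \eqref{lower} identifies $z_*$ and gives
\begin{equation}\label{fits}
\begin{aligned}
\|\hz_3-a\|&=\{\sqrt6+o(1)\}\omega&&\text{in all samples},\\
\|\hz_4-f\|&=\{\sqrt{10}+o(1)\}\omega&&\text{in every training set},\\
\|\hz_4-g\|&=O(\eps)&&\text{in the full sample}.
\end{aligned}
\end{equation}

\emph{Step 3: rank five.} Lemma \ref{basic}(ii) gives $\|\hz_5-b_\eps\|=O(\eps)$. Let $z'$ be the part of $\hz_5$ with row in $O$. Rescaling these rows preserves $\bbS_5^M$. The quadratic $t\mapsto\Phi(\hz_5-tz')$ is thus minimized at zero, and
\[
\Phi(\hz_5-z')=\Phi(\hz_5)+\|z'\|^2 .
\]
Outside $\sC$, the entries of $\hz_5-z'$ form a $12\times(p-4)$ matrix of rank at most five. By (N1) and (N2), $\Phi(\hz_5-z')\ge-5\omega^2-o(\eps^2)$. With \eqref{trial}, this gives
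\begin{equation}\label{five}
\|z'\|\ge\{3-o(1)\}\omega .
\end{equation}

\emph{Step 4: ranks one and two.} Keeping the $r$ largest entries of slice $0$ of $\cH$ gives a tensor of rank $r$. Lemma \ref{basic}(ii) therefore yields $\|\hz_r\|\le\{\sqrt{3-r}+o(1)\}L$. Let $\mathbf X$ be the block of slice $0$ of $\hz_r/L$ with rows and columns $\{1,2\}$. Slice $0$ of $\cH+\hz_r$ has rank at most $r$, and its $(0,0)$ entry is $LM^2+O(L)$. Taking a Schur complement shows that $\bI_2+\mathbf X$ is within $O(M^{-2})$ of a matrix of rank at most $r-1$.

The nearest such matrices to $\bI_2$ are the orthogonal projections of rank $r-1$, at distance $\sqrt{3-r}$. By compactness, $\bI_2+\mathbf X$ is within $o(1)$ of one of them. Hence $\mathrm{tr}\,\mathbf X\le-1/2$, and the entries of $\hz_r$ outside this block have total norm $o(L)$.

\emph{Step 5: the weights and the refit.} In this step $\omega=\sqrt\nu\eps$. Evaluate $Q$ at $(0,0,1/3,2/3,0)$. Since $b=(a+2f)/3$ and $(\sqrt6+2\sqrt{10})/3<2.93$, Lemma \ref{basic}(iii) and \eqref{fits} give $Q(\hw)\le2.93\,\omega\delta$. In at least one training set, therefore,
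\begin{equation}\label{onefold}
\Big\|\sum_{r=1}^5\widehat w_r\hz_r-b_\eps\Big\|\le2.93\,\omega .
\end{equation}

We read \eqref{onefold} on three groups of coordinates. The sum of entries $(1,1,0)$ and $(2,2,0)$ is at most $-L/2$ for ranks one and two, and is $O(\eps)$ for the other ranks. Hence $\widehat w_1+\widehat w_2=O(\eps/L)$. On $\sF$, the relation $a-b=-2(f-b)$ then gives $\widehat w_4=2\widehat w_3+O(\eps)$. On the rows in $O$, \eqref{fits}, \eqref{five} and Step 4 give
\[
2.93\ge3\widehat w_5-\sqrt6\,\widehat w_3-\sqrt{10}\,\widehat w_4-o(1)\ge3-9\widehat w_4-o(1).
\]
Thus $\widehat w_4\ge0.007$ eventually.

For the full-sample fits, \eqref{fits} and Steps 3 and 4 now imply
\[
\{\hB(\hw)-\B_0\}/\delta=\widehat w_3(a-b)+\widehat w_4(g-b)+O(\eps)=\widehat w_4(g-f)+O(\eps).
\]
Since $\|g-f\|=\sqrt3$, this has norm at least $1/100$ eventually. As $\delta^2/\tau^2=p/\eps^2$, we have proved \eqref{goal}.

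\emph{Step 6: the quantifiers.} Let $C_0=3+4(\kappa+2)/\theta$ and $n\ge p^{C_0}$. Under the first three relations in \eqref{regime}, $\delta\le\tau p$ eventually. At $M=p^{2/\theta}$ we then have $\|\B_0\|_F\le2\tau pM^{\kappa+2}\le\sigma$. Increasing $M$ continuously makes $\|\B_0\|_F=\sigma$.

If the theorem failed for some $J$ and $\eta$, then for every integer $m$ it would fail with $c=1/m$ at some $p_m\ge m^2$, for an admissible sample size and design. Take $\eps^2=10^{-4}m/p_m$ and choose $M$ as above. This sequence satisfies \eqref{regime}, and $10^{-4}p_m/\eps^2=p_m^2/m$. This contradicts \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{thm3}}

Fix a training set $j$, and write $A_s=\hB_{(s)}^{[-j]}$ and $E_s=U_{j,s}$. We show that, for every $\w\in\mathcal W$,
\begin{equation}\label{nocancel}
\sum_sw_s\|E_s\|\le C\{\|U_j(\w)\|+\Delta\}.
\end{equation}
Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $\B_0$, extended by zeros, and put $\mu_i=\max(\lambda_i,\Delta)$. We may assume $\Delta>0$. Let $B_k$ be the rank-$k$ truncated singular value decomposition of $\B_0$, equal to zero for $k=0$, and let $T_k=\B_0-B_k$. Conditions \ref{c2} and \ref{c3} give $\|T_k\|\le C\lambda_{k+1}$ and $c\lambda_{r_s+1}\le\varrho_s\le C\lambda_{r_s+1}$.

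For a large constant $K>1$, call $k\in\{0,\dots,r_S\}$ a break if $k=0$ or $\mu_k\ge K\mu_{k+1}$. At a positive break, $\mu_k=\lambda_k$. Fix a break $k$ and a candidate with $r_s\ge k$. By Lemma \ref{basic}(ii), $\|E_s\|\le C\mu_{k+1}$.

Let $P$ and $P'$ be the Euclidean projections on the orthogonal complements of the column and row spaces of $A_s$, and put $N=PB_kP'$. For $k\ge1$, the Moore--Penrose inverse satisfies $B_k=\B_0B_k^+\B_0$. Hence $N=PE_sB_k^+E_sP'$, and
\[
\|N\|\le C\|E_s\|^2/\lambda_k\le\|E_s\|/2
\]
once $K$ is large enough. For $k=0$ we have $N=0$.

The matrix $X=A_s-B_k+N=E_s+T_k+N$ satisfies $PXP'=0$. It thus has the form $YA_s+A_sY'$ and has rank at most $2r_s$. Differentiating the least squares criterion along $(\bI+tY)A_s(\bI+tY')$ gives $\ip{E_s}X=\ip{Z_j}X\le C\Delta\mu_{k+1}$. Therefore
\[
\|E_s\|^2/2\le-\ip{E_s}{T_k}+C\Delta\mu_{k+1}.
\]
Summing with weights over the candidates with $r_s\ge k$ gives
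\begin{equation}\label{break}
\sum_{r_s\ge k}w_s\|E_s\|^2\le C\mu_{k+1}\Big\{\|U_j(\w)\|+\Delta+\sum_{r_s<k}w_s\|E_s\|\Big\}.
\end{equation}

If $k$ is the largest break not exceeding $r_s$, then $\mu_{k+1}\le K^{r_S}\mu_{r_s+1}\le C(\|E_s\|+\Delta)$. It follows that $\|E_s\|\le C(\|E_s\|^2/\mu_{k+1}+\Delta)$. By \eqref{break}, the sum of $w_s\|E_s\|$ over these candidates is at most a constant times the expression in braces. Induction over the at most $r_S+1$ breaks proves \eqref{nocancel}.

Finally, choose $j$ with $\|U_j(\hw)\|\le Q(\hw)$. Lemma \ref{basic} and \eqref{nocancel} give
\[
\|U(\hw)\|\le\sum_s\widehat w_s(\varrho_s+2\Delta)\le\sum_s\widehat w_s\|E_s\|+2\Delta\le C(\Delta+\zeta).
\]
This is at most $C_\eta\tau\sqrt d$ with probability at least $1-\eta$. \qed

\end{document}
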